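# The Minimax Path-Length Regret of Tabular MDPs with Oblivious Losses Is $\tilde\Theta(\sqrt{SV_1})$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic tabular Markov decision processes (MDPs) with bandit feedback and determine how regret scales with the path length $V_1=\sum_t\|\ell_{t+1}-\ell_t\|_1$ of an oblivious loss sequence. With $S$ states, $A$ actions and horizon $H$, the best upper bounds are $\tilde O(\sqrt{SAV_1})$ for known transitions and $\tilde O(\sqrt{H^3S^2AV_1}+\sqrt{S^2AQ_{\rm trans}})$ for unknown transitions, where $Q_{\rm trans}$ measures transition variance. The existing lower bounds contain neither $S$ nor $A$. We show that neither side is tight. Up to an additive polynomial in $S$, $A$ and $\log T$, we obtain regret $\tilde O(\sqrt{SV_1})$ for known transitions and $\tilde O(\sqrt{HSV_1}+\sqrt{S^2AQ_{\rm trans}})$ for unknown transitions, without knowing $V_1$. We also prove a lower bound $\tilde\Omega(\sqrt{SV_1})$, which holds even when the transitions are known and $Q_{\rm trans}\le S$.

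## 1 Introduction

We consider a learner that interacts with a tabular MDP for $T$ episodes. The loss function changes between episodes, and only the losses on the realized trajectory are observed. The worst-case regret under unknown transitions is now known to be $\tilde\Theta(H\sqrt{SAT})$ (Li and Tsuchiya, 2026; Zhang, 2026b). Data-dependent bounds replace $T$ by a measure of how hard the actual losses are.

Li, Tsuchiya and Yamanishi (2026a,b) proved first-order, second-order and path-length bounds, first for known and then for unknown transitions. In the latter case they isolated a term $Q_{\rm trans}$ that accounts for learning the kernel. The widest gap in their results concerns the path length. Their upper bounds grow with both $S$ and $A$, while their lower bounds grow with neither, even when the kernel is known.

For multi-armed bandits, Bubeck et al. (2019) showed that an adaptive adversary can force regret $\sqrt{AV_1}$. They anticipated that the factor $A$ disappears for oblivious losses. Bandits give no indication of what happens to $S$, which leads to the following question.

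> *How does the cost of a changing loss sequence depend on the numbers of states and actions?*

**Table 1.** Path-length regret under bandit feedback, omitting additive terms. The earlier upper bounds also cover adaptive losses. Ours require oblivious losses.

| Reference | Transitions | Bound |
|---|---|---|
| Li et al. (2026a) | known | $\tilde O(\sqrt{SAV_1})$ and $\Omega(\sqrt{HV_1})$ |
| Li et al. (2026b) | unknown | $\tilde O(\sqrt{H^3S^2AV_1}+\sqrt{S^2A\,\mathbb EQ_{\rm trans}})$ and $\Omega(\sqrt{H^2V_1})$ |
| **Theorem 4.1** | known | $\tilde O(\sqrt{SV_1})$ |
| **Theorem 4.2** | unknown | $\tilde O(\sqrt{HSV_1}+\sqrt{S^2A\,\mathbb EQ_{\rm trans}})$ |
| **Theorem 4.3** | either | $\tilde\Omega(\sqrt{SV_1})$, even if $Q_{\rm trans}\le S$ |

**Contributions of this paper.** We show that states cost a factor $\sqrt S$ and that actions cost only logarithmic factors. For known transitions, this gives the minimax rate up to logarithms when $V_1$ is large and $H\gtrsim\log S$ (Corollary 4.4). For unknown transitions, it improves the path-length term of Li et al. (2026b) by a factor $H\sqrt{SA}$, to within $\sqrt H$ of optimal, and keeps their transition term.

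Both directions come from *shaping losses* $V(s)-\mathbb E[V(s')\mid s,a]$, which change the value of all policies equally (Ng et al., 1999). A learner can profit from any other persistent part of the loss, and the profit pays for estimating that part. Shaping losses offer no profit, but they form a space of dimension only $S$. Our algorithm tracks this space by regression at several time scales. A log-determinant regularizer of range $\tilde O(S)$ supplies the curvature that each time scale needs.

The lower bound uses shaping losses to hide the optimal policy, and arranges them so that they contribute nothing to $Q_{\rm trans}$. The factor $\sqrt S$ therefore cannot be moved into the transition term. Appendix A credits the techniques that we borrow.

## 2 Preliminaries

**Episodic tabular MDPs.** The $S$ states form layers $\mathcal S_0=\{s_0\},\dots,\mathcal S_{H-1}$, followed by a terminal state $s_H$. A fixed kernel $P$ moves each layer to the next. Let $E$ be the set of the $N=SA$ state-action pairs, and let $s_e$ be the state of a pair $e$.

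The losses $\ell_1,\dots,\ell_T\in[0,1]^E$ are fixed in advance. In episode $t$, the learner runs a policy $\pi_t$ and observes its trajectory and the losses on it. The regret is
$$\mathrm{Reg}_T(\pi)=\mathbb E\sum_{t=1}^T\big(V^{\pi_t}(s_0;\ell_t)-V^{\pi}(s_0;\ell_t)\big).$$
We write $q^{\tilde P,\pi}$ and $V^{\tilde P,\pi}$ for occupancy measures and value functions under a kernel $\tilde P$, and omit $\tilde P$ when it is $P$. We assume $A\ge2$ and $T\ge N$, since otherwise the regret is at most $HN$.

**Additional notation.** Let $\iota=\log(8T)$ and $\mathrm{hel}^2(p,p')=\sum_i(\sqrt{p_i}-\sqrt{p'_i})^2$. Write $\tilde PV(e)=\sum_{s'}\tilde P(s'\mid e)V(s')$ and $\|v\|_B^2=v^\top Bv$. Inequalities between vectors are coordinatewise. The symbol $\mathrm{poly}$ denotes a quantity bounded by $(N\iota)^C$, for an absolute constant $C$ that does not depend on the constant $c$ in Algorithm 1.

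### 2.1 Confidence sets of the transition

For each pair $e$ we keep a convex set $\mathcal P_e$ of next-state distributions and a bound $r_e$ on its squared Hellinger diameter. Initially $\mathcal P_e$ is the whole simplex and $r_e=2$. When the number $n$ of recorded transitions from $e$ reaches a power of two, with empirical distribution $\hat p$, we set
$$\mathcal P_e\leftarrow\mathcal P_e\cap\{p:\mathrm{hel}^2(p,\hat p)\le16S\iota/n\},\qquad r_e\leftarrow\min\{2,64S\iota/n\}.$$
If $P$ is known, we delete the unreachable states and keep $\mathcal P_e=\{P(\cdot\mid e)\}$ and $r_e=0$.

Let $\mathcal P=\prod_e\mathcal P_e$ and $\mathcal X=\{q^{\tilde P,\pi}:\tilde P\in\mathcal P,\ \pi\text{ a policy}\}\subset\mathbb R^E$. This set is compact and convex. Indeed, it is the projection of the set of unit flows $x(e,s')$ with $x(e,\cdot)$ in the cone generated by $\mathcal P_e$.

### 2.2 Complexity measures

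Following Li et al. (2026a,b), let
$$V_1=\sum_{t<T}\|\ell_{t+1}-\ell_t\|_1,\qquad Q_{\rm trans}=\sum_{t,e}q^{\pi_t}(e)\,\mathrm{Var}_{s'\sim P(\cdot\mid e)}\big[V^{\pi_t}(s';\ell_t)\big].$$

## 3 Algorithm and technical components

The algorithm runs in phases. During a phase it stays close to a reference occupancy measure $\xi$, and the confidence sets do not change.

### 3.1 A multi-scale log-determinant regularizer

For a kernel $\tilde P$, define the feature $\phi_e(\tilde P)=(\mathbf 1_{s_e},\tilde P(\cdot\mid e))\in\mathbb R^{2S}$. Its first block is indexed by the non-terminal states and its second by the non-initial states. Different layers use disjoint coordinates.

Let $\lambda=N^{-2}$. Each pair starts with the matrix $\Sigma_e=5I$. When $r_e\le\lambda/(8N)$ first holds, we pick any $\tilde P\in\mathcal P$ and permanently set $\Sigma_e=2\phi_e(\tilde P)\phi_e(\tilde P)^\top+\frac\lambda NI\preceq5I$.

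Let $\mathcal G$ be the set of powers of two in $[1,T]$, which we call *lags*. With $F(u,\mu)=u\log(1+\mu/u)$, define
$$\psi_g(x)=\max_{M\succ0}\Big\{\log\det M-\lambda\operatorname{tr}M-\sum_eF\big(gx_e,\operatorname{tr}(\Sigma_eM)\big)\Big\},\tag{1}$$
$$\psi(x)=c_0+\sum_e\Big(x_e\log x_e-\frac1N\log x_e\Big)+\sum_{g\in\mathcal G}\psi_g(x).$$
The constant $c_0$ makes the initial value of $\min_{\mathcal X}\psi$ zero.

Let $L$ be the sum of the loss estimates from earlier phases. A phase starts by computing
$$\xi=\arg\min_{x\in\mathcal X}\ \eta\langle L,x\rangle+\psi(x),\qquad\xi=q^{P_\xi,\pi_\xi}\ \text{ with }P_\xi\in\mathcal P.$$
Let $M_g$ attain the maximum in (1) at $x=\xi$, and put
$$\mu_{g,e}=\operatorname{tr}(\Sigma_eM_g),\qquad\omega_{g,e}=\frac{g\xi_e}{g\xi_e+\mu_{g,e}},\qquad w_{g,e}=\omega_{g,e}\mathbf 1[\omega_{g,e}\ge\lambda/N].$$
The *lag of $e$*, written $g_e$, is the least $g\in\mathcal G$ with $\omega_{g,e}\ge\frac12$, or $2\max\mathcal G$ if there is none. Roughly, it is the number of episodes needed to estimate a shaping loss at $e$. The phase uses the norm
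$$\|v\|^2=\frac1{72}\sum_e\Big(\frac{g_e}{\xi_e}+\frac1{N\xi_e^2}\Big)v_e^2,$$
whose dual is $\|\cdot\|_*$. With $\gamma=1/(144H\sqrt N)$, we have
$$\|v\|\le2\gamma\ \Longrightarrow\ |v|\le\frac{\xi}{8H},\qquad\qquad\|v\|_*^2\le72\sum_e\min\Big\{\frac{\xi_e}{g_e},N\xi_e^2\Big\}v_e^2.\tag{2}$$

### 3.2 Feedback and importance weights

After episode $t$, accept its trajectory with probability $\frac12\prod_h\pi_\xi(a_h\mid s_h)/\pi_t(a_h\mid s_h)$. Label an accepted trajectory *main* or *clock* by a fair coin, and mark one of its $H$ pairs uniformly at random. Let $\mathbb I_t(e)$ indicate that episode $t$ is main and visits $e$. Only main trajectories are recorded for the confidence sets.

If $P$ is known, set $\alpha_t(e)=4\mathbb I_t(e)/\xi_e$ and $\nu=4$.

If $P$ is unknown, set $\nu=128H$. Keep a clock for each layer and a queue for each pair, all reset when a phase starts.

- A clock trajectory advances the clock of its marked layer by an independent $\mathrm{Exp}(1)$ amount. This is an *arrival* of the marked pair. The clock time since that pair's previous arrival, or since time zero, is appended to its queue.
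- If the marked pair $e$ of a main trajectory is active (as defined in Algorithm 1), then with probability $\frac14$ we remove the oldest entry of its queue. We set $\alpha_t(e)$ to $16H$ times that entry. All other weights are zero.

### 3.3 Prediction and exploitation

Let $\Phi$ have rows $\phi_e=\phi_e(P_\xi)$. Let $R$ be the linear map $f\mapsto(V,-V)\in\mathbb R^{2S}$, where $V=V^{P_\xi,\pi_\xi}(\cdot\,;f)$. Define
$$\Omega_g=\operatorname{diag}(w_g),\qquad W_g=\Phi^\top\Omega_g\Phi+\lambda I,\qquad K_g=W_g^{-1}(\Phi^\top\Omega_g+\lambda R).$$
Each lag has a regression vector $\theta_{t,g}$ and a perturbation $d_{t,g}$. With the residual $\rho_{t,g}=\ell_t-\Phi\theta_{t,g}$, their update is
$$\begin{aligned}k_{t,g}(e)&=\frac{w_{g,e}\,\mathbb I_t(e)\,\rho_{t,g}(e)}{9g\xi_e},&\theta_{t+1,g}&=\mathrm{Proj}\big(\theta_{t,g}+W_g^{-1}\Phi^\top k_{t,g}\big),\\c_{t,g}&=(I-\Phi K_g)^\top k_{t,g},&d_{t+1,g}&=(1-1/g)\,d_{t,g}+c_{t,g}/g.\end{aligned}\tag{3}$$
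Here $\mathrm{Proj}$ is the $W_g$-norm projection onto $\{\theta:\|\theta\|_{W_g}^2\le2N\}$.

> **Algorithm 1**
>
> **Input:** $D=(N\iota)^c$ for a large absolute constant $c$, $\eta=D^{-2}$, $\kappa=10^5\nu$, $\Psi=S\iota^2$, $L=0$.
>
> At the start of a phase, compute the quantities of Section 3.1, and set $G$ and all $\theta_g,d_g$ to zero. In episode $t$, the $j$-th of the phase:
>
> 1. Let $\delta_t=1/j+\langle\xi,r\rangle$. A lag $g$ is *running* if $Dg\delta_t\le1$. A pair $e$ is *active* if $g_e$ is running. Set $m_t(e)=\phi_e^\top\theta_{t,g_e}$ for active $e$, and $m_t(e)=0$ otherwise.
> 2. Let $x_t=\arg\min_{x\in\mathcal X}\eta\langle G+m_t,x\rangle+\frac12\|x-\xi\|^2$. Let $d_t=\sum_gd_{t,g}$ and $y_t=x_t-\kappa\eta d_t$. Play $\pi_t(a\mid s)\propto y_t(s,a)$.
> 3. Set $\hat\ell_t(e)=m_t(e)+\alpha_t(e)(\ell_t(e)-m_t(e))$ for active $e$, and $\hat\ell_t(e)=0$ otherwise. Add $\hat\ell_t$ to $G$. Apply (3) to every running lag.
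> 4. Let $z_t=\arg\min_{x\in\mathcal X}\eta\langle G,x\rangle+\frac12\|x-\xi\|^2$ and
> $$Z_t=\tfrac12\|\hat\ell_t-m_t\|_*^2-\kappa\langle d_t,\hat\ell_t\rangle,\qquad\bar Z_t=\max_{0\le t'\le t}\sum_{i=1}^{t'}Z_i.$$
> 5. End the phase and add $G$ to $L$ if (i) $\|z_t-\xi\|\ge\gamma$, (ii) a confidence set is due for an update, or (iii) $\eta^2\bar Z_t>\Psi$. In case (iii), halve $\eta$.
>
> If a step cannot be executed, or if $|y_t-\xi|\le\xi/(4H)$ fails, play arbitrarily from then on.

The last condition keeps the trajectory likelihood ratio of $\pi_t$ and $\pi_\xi$ in $[\frac12,2]$, so the acceptance probability is valid.

## 4 Main results

**Regret upper bounds.**

**Theorem 4.1.** *If $P$ is known, then for every oblivious loss sequence and every policy $\pi$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T(\pi)\lesssim\sqrt{SV_1\iota^3}+(SA\iota)^{O(1)}.$$

**Theorem 4.2.** *If $P$ is unknown, then for every oblivious loss sequence and every policy $\pi$, Algorithm 1 satisfies*
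$$\mathrm{Reg}_T(\pi)\lesssim\sqrt{HSV_1\iota^3}+\sqrt{S^2A\iota^2\,\mathbb E[Q_{\rm trans}]}+(SA\iota)^{O(1)}.$$

Obliviousness is necessary, since adaptive losses force regret $\Omega(\sqrt{AV_1})$ already for $S=1$ (Bubeck et al., 2019, Theorem 1).

**Lower bounds.**

**Theorem 4.3.** *For every $d\ge1$ there is an MDP with $S=6\cdot2^d-4$, $A=2$ and $H=3d+2$ that has the following property. Let $T$ be a multiple of $2^d$. For every algorithm, even one that knows $P$, there is a fixed loss sequence such that $V_1\lesssim d^2T$, every policy sequence has $Q_{\rm trans}\le S$, and*
$$\max_\pi\mathrm{Reg}_T(\pi)\gtrsim\sqrt{\frac{ST}{d^5\log(ST)}}.$$

Taking $T$ polynomially large in $S$ rules out every bound of the form $S^{1/2-\varepsilon}(H\iota)^{O(1)}\sqrt{V_1}+(SA\iota(1+\mathbb EQ_{\rm trans}))^{O(1)}$ with $\varepsilon>0$.

**Corollary 4.4.** *Let $S\ge24$, $A\ge2$, $3\log_2S\le H\le S/2$ and $(SA\iota)^C\le V\le T$, for a large absolute constant $C$. The minimax regret over known kernels and oblivious losses with $V_1\le V$ is $\tilde\Theta(\sqrt{SV})$.*

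## 5 Proof overview

The optimality condition of (1) bounds the leverage of each pair in the regression at lag $g$ by $O(g\xi_e)$. That regression can therefore adapt within about $g$ episodes. A pair that receives little weight at lag $g$ instead receives curvature of order $g/\xi_e$ from $\psi_g$. As a result, the expected stability term is $O(\eta\nu\sum_g\mathcal E_{t,g})$, where
$$\mathcal E_{t,g}=\frac1g\|\rho_{t,g}\|_{\Omega_g}^2.$$

This error can be large even for constant losses, because the regression has only $2S$ parameters. The perturbation pays for it. Up to boundary terms, Lemma C.2 gives
$$\mathbb E\sum_t\mathcal E_{t,g}\lesssim\mathbb E\sum_t\langle d_{t,g},\ell_t\rangle+O(V_1),$$
and the learner collects the first term on the right by playing $y_t$ in place of $x_t$. What remains is $\tilde O(S/\eta+\eta\nu V_1)$.

Restarting the regressions and queues costs a polynomial amount per phase, and the number of phases can grow with $T$. However, each phase uses only half of the curvature of $\psi$. A phase that ends by rule (i) therefore contributes $-\gamma^2/(4\eta)$ to the regret, which covers the restart.

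For the lower bound, a random splitting tree is joined to a merging tree by bit reversal. To measure the effect of an action accurately, the learner needs nearby episodes that share many nodes in both trees. Bit reversal makes such episodes rare.

## 6 Conclusion

For oblivious losses, the path-length term in tabular MDPs is $\sqrt{SV_1}$, up to logarithms and, under unknown transitions, a factor $\sqrt H$. Our additive term is a high-degree polynomial, and we make no claim about running time. The algorithm optimizes over occupancy measures, and we have not shown that it retains the other adaptive guarantees of Li et al. (2026b). It remains open whether policy optimization attains the same rate.

## A Additional related work

**Path-length bounds.** Wei and Luo (2018) obtained $\tilde O(\sqrt{AV_1})$ for bandits, using the optimistic framework of Rakhlin and Sridharan (2013). The idea of paying for prediction error by favoring recently good actions is due to Bubeck et al. (2019). Zhang (2026a) sharpened its analysis for squared path lengths. Our perturbation extends this idea from the simplex to occupancy measures. The regression step is a standard tracking update (Herbster and Warmuth, 2001).

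**Regularizers.** The combination of entropy and a small log-barrier comes from Bubeck et al. (2018). The weights $\omega_{g,e}$ are a smooth form of the leverage-reducing reweighting of Cohen et al. (2015). The function (1) is inspired by the barriers of Vaidya (1996) and Lee and Sidford (2014).

**Unknown transitions and lower bounds.** The set $\mathcal X$ follows Rosenberg and Mansour (2019). Lemma C.5 is a variant of Lemma D.5 of Li et al. (2026b). Estimating inverse probabilities by waiting times is geometric resampling (Neu and Bartók, 2016). Li and Tsuchiya (2026) refine a version with rejection sampling for MDPs, which they credit to Kulkarni et al. Multi-scale Gaussian noise was used for bandit lower bounds by Dekel et al. (2014).

## B Auxiliary lemmas

### B.1 The regularizer

**Lemma B.1.**

(a) *The maximizer in (1) is unique. It satisfies $M_g^{-1}=\lambda I+\sum_e\omega_{g,e}\Sigma_e$ and $\frac1{3N}\le\mu_{g,e}\le\frac{10S}\lambda$.*

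(b) *The function $\psi_g$ is convex and does not decrease when some $\Sigma_e$ is replaced. Its values lie in a fixed interval of length $2S\log(6N/\lambda)$.*

(c) *We have $g_e\xi_e\le\mathrm{poly}$, and for all $x\in\mathcal X$,*
$$\eta\langle L,x-\xi\rangle+\psi(x)-\psi(\xi)\ge\min\{\|x-\xi\|^2,\ 2\gamma\|x-\xi\|\}.$$

*Proof.* (a) Since $F\ge0$, the objective tends to $-\infty$ at the boundary of the cone and at infinity. So a maximizer exists.

Any two distinct positive definite matrices lie on a curve $M(\tau)=M_0^{1/2}e^{\tau X}M_0^{1/2}$ with $X\ne0$ symmetric. Along this curve, $\log\det M$ is affine and $\operatorname{tr}M$ is strictly convex. Each $F$ term is a positive multiple of a log-sum-exp, so it is convex. The maximizer is therefore unique.

The stated identity is the first-order condition. It gives $\lambda I\preceq M_g^{-1}\preceq6NI$. The bounds on $\mu_{g,e}$ follow from $2\le\operatorname{tr}\Sigma_e\le10S$.

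(b) The function $F$ increases in $\mu$, and $-\partial_u^2F=\mu^2/(u(u+\mu)^2)\ge0$. This gives monotonicity and convexity. Dropping $F$ gives $\psi_g\le-2S\log\lambda-2S$. Taking $M=I/(6N)$ and using $F\le\mu$ gives $\psi_g\ge-2S\log(6N)-2S$.

(c) If $g_e>1$, then the lag $g=g_e/2$ has $g\xi_e<\mu_{g,e}$. This proves the first claim.

Let $\bar\psi\le\psi$ be obtained by fixing $M=M_g$ in each $\psi_g$. By (a) and Danskin's theorem, $\bar\psi$ and $\psi$ have the same value and gradient at $\xi$. By optimality of $\xi$, the left side of the inequality is at least the Bregman divergence of $\bar\psi$ between $x$ and $\xi$.

The function $\bar\psi$ is separable. For $x_e\le2\xi_e$, its second derivative in $x_e$ is
$$\frac1{x_e}+\frac1{Nx_e^2}+\sum_g\frac g{x_e}\Big(\frac{\mu_{g,e}}{gx_e+\mu_{g,e}}\Big)^2\ \ge\ \frac{g_e}{36\xi_e}+\frac1{4N\xi_e^2}.$$
Here we used the first term if $g_e=1$, and the term $g=g_e/2$ otherwise. By (2), this proves the inequality when $\|x-\xi\|\le2\gamma$. The left side is convex and vanishes at $\xi$, which gives the remaining case. ∎

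### B.2 Running lags

Write $q=q^{\pi_\xi}$ for the true occupancy measure of the reference policy.

**Lemma B.2.** *Suppose that $P\in\mathcal P$. In each layer, $\sum_e(\sqrt{q_e}-\sqrt{\xi_e})^2\le H\min\{\langle q,r\rangle,\langle\xi,r\rangle\}$. Consequently, for every $f\ge0$,*
$$\langle\xi,f\rangle\le2\langle q,f\rangle+2H^2\|f\|_\infty\langle q,r\rangle.\tag{4}$$

*Proof.* Consider the trajectory laws of $\pi_\xi$ that use $P$ before layer $h$ and $P_\xi$ from layer $h$ on. The laws for $h$ and $h+1$ have squared Hellinger distance at most $\sum_{e\text{ in layer }h}q_er_e$. By the triangle and Cauchy–Schwarz inequalities, the squared distance between the two extreme laws is at most $H\langle q,r\rangle$. Exchanging the kernels gives $H\langle\xi,r\rangle$.

The first claim follows by data processing. The second follows from $\xi_e\le2q_e+2(\sqrt{q_e}-\sqrt{\xi_e})^2$. ∎

**Lemma B.3.** *Suppose that $P\in\mathcal P$, that $g$ is running in the $j$-th episode of a phase, and that $w_{g,e}>0$. Then*
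$$g\xi_e\ge\frac1{\mathrm{poly}},\qquad j\xi_e\ge\frac D{\mathrm{poly}},\qquad\frac{\xi_e}4\le q_e\le\frac{9\xi_e}4,\qquad w_{g,e}\,\phi_e^\top W_g^{-1}\phi_e\le9g\xi_e.$$

*Proof.* We have $g\xi_e\ge\omega_{g,e}\mu_{g,e}\ge\lambda/(3N^2)$. Since $g$ is running, $\xi_e\ge D\delta_t/\mathrm{poly}$. This proves the first two claims. For large $c$ it also gives $\xi_e\ge4H\langle\xi,r\rangle$, so Lemma B.2 proves the third.

In the same way, $r_e\le\langle\xi,r\rangle/\xi_e\le\lambda/(8N)$, so $\Sigma_e$ has been replaced. Since $\|p-p'\|_2^2\le4\,\mathrm{hel}^2(p,p')$, the feature used in $\Sigma_e$ is within squared distance $\lambda/(2N)$ of $\phi_e$. Hence
$$\phi_e\phi_e^\top\preceq\Sigma_e\preceq4\phi_e\phi_e^\top+\tfrac{3\lambda}NI.$$
The pairs with $w_{g,e}=0$ contribute at most $5\lambda I$ to $M_g^{-1}$. Therefore $M_g^{-1}\preceq4\Phi^\top\Omega_g\Phi+9\lambda I\preceq9W_g$, and $\phi_e^\top W_g^{-1}\phi_e\le9\mu_{g,e}$. Multiplying by $\omega_{g,e}$ proves the last claim. ∎

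### B.3 An ideal run

Within a phase, each trajectory is accepted with conditional probability $\frac12$, and an accepted trajectory has the law of $\pi_\xi$ under $P$. The data that the algorithm retains are therefore i.i.d. We may generate them from a fresh infinite i.i.d. sequence in each phase.

Suppose that $P$ is unknown. By Poisson splitting, the arrivals in this infinite sequence form independent Poisson processes of rates $q_e$. They are also independent of the labels and of the main trajectories. Thus the successive queue entries of $e$ are i.i.d. $\mathrm{Exp}(q_e)$.

The *ideal run* reads these entries without waiting for them to arrive. It also replaces any entry above $5\iota/q_e$ by its conditional mean $(5\iota+1)/q_e$. For known $P$, the ideal run is the real run.

While $P\in\mathcal P$, the two runs differ only if an entry is replaced or a queue is empty when needed. The first event has probability at most $Te^{-5\iota}$. For the second, consider the first $j$ episodes of a phase. The number of arrivals of $e$ is $\mathrm{Bin}(j,q_e/(4H))$, and the number of requests is at most a $\mathrm{Bin}(j,q_e/(16H))$ variable. An active pair has $jq_e/H\ge D/\mathrm{poly}$ by Lemma B.3. Chernoff bounds and a union bound over phases, $j$ and $e$ give total probability $O(1/T)$.

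Appendix C analyzes the ideal run. Let $\mathbb E_t$ condition on the labels, main trajectories, coins and queue entries used before episode $t$. If $P\in\mathcal P$, then $\mathbb E_t\mathbb I_t(e)=q_e/4$, and every active pair satisfies
$$\mathbb E_t\alpha_t(e)=1,\qquad\mathbb E_t\alpha_t(e)^2\le\nu/\xi_e,\qquad\xi_e\alpha_t(e)\le\mathrm{poly}\cdot\mathbb I_t(e).\tag{5}$$
For unknown $P$, this holds because a request has probability $q_e/(16H)$, while an entry has mean $1/q_e$ and second moment at most $2/q_e^2$.

## C Regret analysis (Theorems 4.1 and 4.2)

### C.1 A stopping time

The projection in (3) gives $\|\theta_{t,g}\|_2\le\sqrt{2N/\lambda}$. So all predictions and residuals are bounded by $\mathrm{poly}$. Lemma B.1 gives $w_{g,e}/(g\xi_e)\le3N$. By Lemma B.3, there is a deterministic $B\le\mathrm{poly}$ such that, whenever $P\in\mathcal P$ and $g$ is running,
$$\|k_{t,g}\|_1\le B,\qquad\mathbb E_t\|k_{t,g}\|_1\le B/g,\qquad\mathbb E_t\|k_{t,g}\|_1^2\le B\,\mathcal E_{t,g}.\tag{6}$$

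Set $k_{i,g}=0$ when $g$ is not running, and let $\sigma_{t,g}=\sum_{i<t}(1-1/g)^{t-1-i}\|k_{i,g}\|_1$. For unknown $P$, let $P'$ mix $P$ with the uniform kernel, giving the latter weight $1/T$. For known $P$, let $P'=P$.

Call episode $t$ *bad* if, at its start, $\{P,P'\}\not\subset\mathcal P$ or some $\sigma_{t,g}$ exceeds $5\iota B$. Let $\tau\le T$ be the number of episodes before the first bad one. The event $\{t\le\tau\}$ is determined before episode $t$. All sums over $t$ in this appendix run over $t\le\tau$.

**Lemma C.1.** *We have $\Pr(\tau<T)=O(1/T)$. For $t\le\tau$, the following hold.*

(a) *$\sum_ed_t(e)\big(V(s_e)-P_\xi V(e)\big)=0$ for every $V$ with $V(s_H)=0$.*

(b) *$|d_t|\le\mathrm{poly}\cdot\xi$, and $g\|d_{t,g}\|_1$ and $g\|d_{t+1,g}\|_1$ are at most $\mathrm{poly}$.*

(c) *$\|x_t-\xi\|\le2\gamma$, $\|z_t-\xi\|\le2\gamma$, $|y_t-\xi|\le\xi/(4H)$, and $|Z_t|\le\mathrm{poly}$.*

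*Proof.* For $n$ samples from a distribution $p$ on at most $S$ points, $\Pr(\mathrm{KL}(\hat p\|p)>x)\le(n+1)^Se^{-nx}$ (Cover and Thomas, 2006, Theorem 11.2.1). Take $x=4S\iota/n$. We have $\mathrm{hel}^2\le\mathrm{KL}$, and corresponding rows of $P$ and $P'$ have $\mathrm{hel}^2\le2/T$. So both kernels stay in $\mathcal P$ with probability $1-O(1/T)$.

For $a\in[0,1]$, (6) gives $\mathbb E_t\exp(a\|k_{t,g}\|_1/B)\le e^{2a/g}$. Setting $k_{i,g}=0$ for $i>\tau$, we get $\mathbb E\exp(\sigma_{t,g}/B)\le e^2$. Markov's inequality and a union bound prove the first claim.

(a) Let $f(e)=V(s_e)-P_\xi V(e)$. Its value function under $(P_\xi,\pi_\xi)$ is $V$, so $f=\Phi Rf$. Hence $K_gf=Rf$ and $(I-\Phi K_g)f=0$. Every $c_{i,g}$ in the phase is therefore orthogonal to $f$.

(b) Drop the indices, and let $v=k-\Omega\Phi W^{-1}\Phi^\top k$. Then $\Phi^\top v=\lambda W^{-1}\Phi^\top k$, so $c=v-(\Phi R)^\top v$. In particular, $\|c\|_1\le\mathrm{poly}\cdot\|k\|_1$.

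The vector $v$ is supported on pairs with $w_{g,e}>0$, where $g\xi_e\ge1/\mathrm{poly}$. Hence $|v|\le\mathrm{poly}\cdot\|k\|_1\,g\xi$. Let $\xi(f\mid s)$ be the probability of reaching the pair $f$ from $s$ under $(P_\xi,\pi_\xi)$. Then
$$(\Phi R)_{e,f}=\xi(f\mid s_e)-\sum_{s'}P_\xi(s'\mid e)\,\xi(f\mid s'),\qquad\text{so}\qquad\sum_e\xi_e|(\Phi R)_{e,f}|\le2H\xi_f.$$
Thus $|c|\le\mathrm{poly}\cdot\|k\|_1\,g\xi$. Unrolling (3) gives $|d_{t,g}|\le\mathrm{poly}\cdot\sigma_{t,g}\xi$ and $g\|d_{t,g}\|_1\le\mathrm{poly}\cdot\sigma_{t,g}$. Also $\sigma_{t+1,g}\le\sigma_{t,g}+B$.

(c) By (2) and (5), $\|m_t\|_*$ and $\|\hat\ell_t\|_*$ are at most $\mathrm{poly}$. The minimizer in Step 4 is $\eta$-Lipschitz in $G$, and it is within $\gamma$ of $\xi$ before each episode. Since $\eta\le D^{-2}$, the first two bounds follow. The other two follow from (2), (5) and (b). ∎

### C.2 The perturbation pays for the prediction error

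Put $\ell_t=\ell_T$ for $t>T$, and define the forward averages
$$\tilde\ell_{t,g}=\sum_{i\ge1}\tfrac1g\big(1-\tfrac1g\big)^{i-1}\ell_{t+i},\qquad b_{t,g}=\ell_t-\tilde\ell_{t,g}.$$
These are deterministic because the losses are oblivious. The weights form a distribution with mean $g$, so
$$\tilde\ell_{t-1,g}-\tilde\ell_{t,g}=b_{t,g}/g,\qquad\sum_t\|b_{t,g}\|_1\le gV_1.\tag{7}$$
Define
$$J_g(\theta,f)=\tfrac12\|\Phi\theta-f\|_{\Omega_g}^2+\tfrac\lambda2\|\theta-Rf\|_2^2,\qquad U_{t,g}=J_g(\theta_{t,g},\tilde\ell_{t-1,g})-g\langle d_{t,g},\tilde\ell_{t-1,g}\rangle.$$
In a difference $U_{t+1,g}-U_{t,g}$, both terms are evaluated in the phase of episode $t$, before any reset. Both have absolute value at most $\mathrm{poly}$ by Lemma C.1.

**Lemma C.2.** *If $t\le\tau$ and $g$ is running, then*
$$\mathbb E_t[U_{t+1,g}-U_{t,g}]\le\langle d_{t,g},\ell_t\rangle-\frac{\mathcal E_{t,g}}{576}+\frac{150}g\|b_{t,g}\|_1.$$

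*Proof.* Drop the index $g$. Completing the square gives $J(\theta,f)=J(Kf,f)+\frac12\|\theta-Kf\|_W^2$. For $\theta^*=K\tilde\ell_t$, this implies $\|\theta^*\|_W^2\le2J(0,\tilde\ell_t)\le2N$. So the projection does not increase the distance to $\theta^*$.

The matrix $W$ is block diagonal across layers, and $k_t$ has at most one nonzero entry per layer. Lemma B.3 therefore gives $\|\Phi^\top k_t\|_{W^{-1}}^2\le\langle k_t,\rho_t\rangle$. Since $\Phi(\theta_t-\theta^*)=-\rho_t+b_t+(I-\Phi K)\tilde\ell_t$, we obtain
$$J(\theta_{t+1},\tilde\ell_t)-J(\theta_t,\tilde\ell_t)\le-\tfrac12\langle k_t,\rho_t\rangle+\langle k_t,b_t\rangle+\langle c_t,\tilde\ell_t\rangle.$$

We have $\|Rb_t\|_\infty\le\|b_t\|_1$ and $\lambda\|\theta_t-R\tilde\ell_t\|_1\le2$. Convexity of $J$ in its second argument and (7) then give
$$J(\theta_t,\tilde\ell_t)-J(\theta_t,\tilde\ell_{t-1})\le\tfrac1g\big((b_t-\rho_t)^\top\Omega b_t+2\|b_t\|_1\big).$$

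The recursions for $d_t$ and $\tilde\ell_t$ give
$$g\langle d_t,\tilde\ell_{t-1}\rangle-g\langle d_{t+1},\tilde\ell_t\rangle=\langle d_t,\ell_t\rangle-\langle c_t,\tilde\ell_t\rangle.$$

Add these three displays. By Lemma B.3, $\mathbb E_tk_t(e)=\beta_ew_e\rho_t(e)/g$ for some $\beta_e\in[\frac1{144},1]$. Hence
$$\mathbb E_t[U_{t+1}-U_t]\le\langle d_t,\ell_t\rangle-\frac{\mathcal E_t}{288}+\frac1g\Big(\sum_ew_e|\rho_t(e)b_t(e)|+\|b_t\|_\Omega^2+2\|b_t\|_1\Big).$$
Finally, use $|\rho b|\le\rho^2/576+144b^2$ and $\|b_t\|_\Omega^2\le\|b_t\|_1$. ∎

Let $n_1$ be the number of phases that end by rule (i). Rule (ii) applies $O(N\iota)$ times. Rule (iii) applies $O(\iota)$ times, because $\bar Z_\tau\le T\,\mathrm{poly}$. So there are at most $n_1+\mathrm{poly}$ phases.

Let $\epsilon_t=\langle q,r\rangle=4\,\mathbb E_t\langle\mathbb I_t,r\rangle$. Summing over the recorded visits of each pair gives
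$$\mathbb E\sum_t\epsilon_t\lesssim S^2A\iota^2.\tag{8}$$

Let $\ell'_t$ equal $\ell_t$ on active pairs and zero elsewhere. By (5), $\mathbb E_t\hat\ell_t=\ell'_t$. An inactive pair has $\xi_e\le\mathrm{poly}/g_e\le\mathrm{poly}\cdot D\delta_t$. The terms $1/j$ sum to at most $\iota$ in each phase, and $\langle\xi,r\rangle\le6H^2\epsilon_t$ by (4). Thus
$$\mathbb E\sum_t\langle\xi,\ell_t-\ell'_t\rangle\le D\,\mathrm{poly}\cdot(1+\mathbb En_1).\tag{9}$$

**Lemma C.3.** $\ \mathbb E\bar Z_\tau\le O(\nu\iota V_1)+D\,\mathrm{poly}\cdot(1+\mathbb En_1)$.

*Proof.* Sums over $g$ run over the running lags. Let $\mathcal E_t=\sum_g\mathcal E_{t,g}$ and $X_t=Z_t+\kappa\sum_g(U_{t+1,g}-U_{t,g})$. By (2), (5) and $w_{g_e,e}\ge\frac12$,
$$\tfrac12\mathbb E_t\|\hat\ell_t-m_t\|_*^2\le36\nu\sum_{e\text{ active}}\frac{\rho_{t,g_e}(e)^2}{g_e}\le72\nu\,\mathcal E_t.$$
Lemma C.2 and the choice of $\kappa$ now give
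$$\mathbb E_tX_t\le-\mathcal E_t+\kappa|\langle d_t,\ell_t-\ell'_t\rangle|+150\kappa\sum_g\|b_{t,g}\|_1/g.\tag{10}$$

Let $Y_t$ be $X_t$ minus the value it takes when $\mathbb I_t=0$. That value is known before episode $t$. For active $e$, (5) and $g_e\xi_e\le\mathrm{poly}$ give $\xi_e|\hat\ell_t(e)-m_t(e)|\le\mathrm{poly}\cdot|k_{t,g_e}(e)|$. Moreover, $\|\theta_{t+1,g}-\theta_{t,g}\|_{W_g}$ and $\|c_{t,g}\|_1$ are at most $\mathrm{poly}\cdot\|k_{t,g}\|_1$. Hence $|Y_t|\le\mathrm{poly}\cdot\sum_g\|k_{t,g}\|_1$. By (6), $|Y_t|\le\mathrm{poly}$ and $\mathbb E_tY_t^2\le\mathrm{poly}\cdot\mathcal E_t$.

For some $a=1/\mathrm{poly}$, the process $\exp\big(a\sum_{i\le t}(X_i-\mathbb E_iX_i-\mathcal E_i)\big)$ is therefore a supermartingale. By Ville's inequality, the maximum of the sum in the exponent has expectation at most $1/a$.

The $U$ terms telescope within each phase, leaving at most $\mathrm{poly}$ per phase. Sum (10), and apply (7), (9) and Lemma C.1(b). ∎

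### C.3 Regret on the estimated losses

Fix a comparator $\pi$, and let $u=(1-\frac1T)q^\pi+\frac1Tu_0$. For known $P$, take $u_0$ to be the first reference point. For unknown $P$, take $u_0$ to be the occupancy measure of the uniform policy under $P'$, so that $u_0\ge1/(NT)$.

In both cases, $u\in\mathcal X$ for all $t\le\tau$. The log-barrier term of $\psi$ at $u$ exceeds its value at the first reference point by $O(\iota)$. The entropy term has range at most $H\log N$. Lemma B.1(b) now gives $\psi(u)\lesssim\Psi$.

**Lemma C.4.** *On every realization,*
$$\sum_t\langle y_t-u,\hat\ell_t\rangle\le O\Big(\Psi D^2+\sqrt{\Psi\bar Z_\tau}\Big)-\frac{\gamma^2D^2}4n_1.$$

*Proof.* Fix a phase, and define
$$f(G)=\min_{x\in\mathcal X}\eta\langle G,x\rangle+\tfrac12\|x-\xi\|^2,\qquad\Lambda(L)=\min_{x\in\mathcal X}\langle L,x\rangle+\psi(x)/\eta.$$
Let $G$ be the sum before episode $t$. Then $f(G)\le f(G+m_t)-\eta\langle m_t,x_t\rangle$. Strong convexity gives
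$$f(G+\hat\ell_t)\ge f(G+m_t)+\eta\langle\hat\ell_t-m_t,x_t\rangle-\tfrac{\eta^2}2\|\hat\ell_t-m_t\|_*^2.$$
Together these yield $\eta\langle y_t,\hat\ell_t\rangle\le f(G+\hat\ell_t)-f(G)+\eta^2Z_t$.

Now let $G$ and $z$ be the last values in the phase, and let $\zeta=\|z-\xi\|\le2\gamma$. Optimality of $z$ gives $\eta\langle G,x-z\rangle\ge\zeta^2-\zeta\|x-\xi\|$ for all $x\in\mathcal X$. Adding Lemma B.1(c) and minimizing over $x$, we get
$$\eta\big(\Lambda(L+G)-\Lambda(L)\big)\ge\eta\langle G,z\rangle+\tfrac34\zeta^2=f(G)+\tfrac14\zeta^2.$$
Since $f(0)=0$, the episodes of the phase satisfy
$$\sum\langle y_t,\hat\ell_t\rangle\le\Lambda(L+G)-\Lambda(L)+\eta\sum Z_t-\frac{\zeta^2}{4\eta}.$$

Between phases, $\mathcal X$ can only shrink, $\psi\ge0$ can only grow, and $\eta$ can only decrease. None of these changes decreases $\Lambda$. Write $\eta_t$ for the learning rate in episode $t$. Summing over the phases gives
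$$\sum_t\langle y_t-u,\hat\ell_t\rangle\le\frac{O(\Psi)}{\eta_\tau}+\sum_t\eta_tZ_t-\frac{\gamma^2D^2}4n_1.$$

Rule (iii) and $|Z_t|\le\mathrm{poly}$ give $\eta_t^2\bar Z_t\le2\Psi$ and $1/\eta_\tau\le D^2+2\sqrt{\bar Z_\tau/\Psi}$. Since $\eta_t$ is nonincreasing, summation by parts gives
$$\sum_t\eta_tZ_t\le\sum_t\eta_t(\bar Z_t-\bar Z_{t-1})\le2\sqrt{2\Psi\bar Z_\tau}.\qquad∎$$

### C.4 The transition error

**Lemma C.5.** *For known $P$, $V^{\pi_t}(s_0;\ell_t)=\langle y_t,\ell_t\rangle$ for all $t\le\tau$. For unknown $P$,*
$$\mathbb E\sum_t\big(V^{\pi_t}(s_0;\ell_t)-\langle y_t,\ell_t\rangle\big)\lesssim\sqrt{S^2A\iota^2\,\mathbb EQ_{\rm trans}}+\mathrm{poly}.$$

*Proof.* Let $V=V^{\pi_t}(\cdot\,;\ell_t)$, and let $\tilde P\in\mathcal P$ be a kernel that realizes $x_t$. The Bellman equation for $\pi_t\propto y_t$ and flow conservation for $x_t$ give
$$\sum_ey_t(e)\big(\ell_t(e)+PV(e)-V(s_e)\big)=0,\qquad\sum_ex_t(e)\big(V(s_e)-\tilde PV(e)\big)=V(s_0).$$
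With Lemma C.1(a), these imply
$$V(s_0)-\langle y_t,\ell_t\rangle=\langle x_t,(P-\tilde P)V\rangle-\kappa\eta\langle d_t,(P-P_\xi)V\rangle.$$
The right side vanishes when $P$ is known.

In general, let $v_e=\mathrm{Var}_{P(\cdot\mid e)}[V]$. The identity $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$ shows that both $|(P-\tilde P)V(e)|$ and $|(P-P_\xi)V(e)|$ are at most $2\sqrt{r_ev_e}+Hr_e$. We also have $x_t+\kappa\eta|d_t|\le2\xi$ and $q\le2q^{\pi_t}$. By (4) and Cauchy–Schwarz,
$$V(s_0)-\langle y_t,\ell_t\rangle\lesssim\sqrt{\epsilon_t\langle q^{\pi_t},v\rangle}+H^3\epsilon_t.$$
Sum over $t$, and apply Cauchy–Schwarz and (8). ∎

**Proof of Theorems 4.1 and 4.2.** Since $\ell'_t\le\ell_t$, $u\ge0$ and $y_t\le2\xi$,
$$\mathbb E\sum_t\langle y_t-u,\ell_t\rangle\le\mathbb E\sum_t\langle y_t-u,\hat\ell_t\rangle+2\,\mathbb E\sum_t\langle\xi,\ell_t-\ell'_t\rangle.$$
By Lemmas C.3 and C.4, inequality (9) and Jensen's inequality, the right side is at most
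$$O\big(\sqrt{\nu S\iota^3V_1}+\Psi D^2\big)+D\,\mathrm{poly}\cdot(1+\mathbb En_1)-\frac{\gamma^2D^2}4\mathbb En_1.$$
For large $c$, the coefficient of $\mathbb En_1$ is negative. Add Lemma C.5. Replacing $u$ by $q^\pi$ costs at most $H$.

By Appendix B.3 and Lemma C.1, with probability $1-O(1/T)$ we have $\tau=T$ and the real and ideal runs use the same policies. The remaining event changes the expected regret and $\mathbb EQ_{\rm trans}$ by at most $\mathrm{poly}$. Substituting $\nu=4$ or $\nu=128H$ proves the two theorems. ∎

## D Proofs of the lower bounds

The notation in this appendix is local. Let $n=2^d$.

### D.1 The instance

There are states $(\uparrow,w)$ and $(\downarrow,w)$ for all binary words $w$ with $|w|\le d$. There are also states $(\circ,w)$ for $1\le|w|\le d$. The initial state is $(\uparrow,\emptyset)$, and the transitions are as follows.

- From $(\uparrow,w)$ with $|w|<d$, move to $(\circ,w0)$ or $(\circ,w1)$ with equal probability.
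- From $(\circ,w)$, move to $(\uparrow,w)$.
- From a leaf $(\uparrow,u)$, action $a\in\{0,1\}$ leads to $(\downarrow,v(u,a))$, where $v(u,a)_i=u_{d+1-i}\oplus a$.
- From $(\downarrow,w)$, delete the last bit of $w$. From $(\downarrow,\emptyset)$, move to $s_H$.

Actions matter only at the leaves. The leaves $u_1,\dots,u_T$ reached in the episodes are i.i.d. uniform.

Let $\Gamma=4\sqrt{\log(ST)}$ and $\sigma=1/(16\Gamma)$. All variables $G$ below are independent standard Gaussians. For a state $x=(\uparrow,w)$ or $x=(\downarrow,w)$ of depth $j=|w|$, define the potential
$$W_t(x)=\sigma\sum_{i=0}^j2^{i-j}G_{x,i,\lceil t/2^i\rceil}.$$
Let $W_t(s_H)=\sigma G_t$. Give each $\circ$-state the potential of its predecessor.

For signs $\vartheta\in\{\pm1\}^n$ and $0<\varepsilon\le\frac14$, set
$$\ell_t(s,a)=\tfrac12+W_t(s)-W_t(s')+\varepsilon\sum_u\vartheta_u\mathbf 1[s=(\uparrow,u),\ a=1].$$
Here $s'$ is any successor of $(s,a)$, since all successors have the same potential.

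Call a realization *good* if every Gaussian has absolute value at most $\Gamma$. There are at most $(ST)^2$ Gaussians, so this has probability at least $\frac78$. In a good realization, $|W_t|\le\frac18$ and the losses lie in $[0,1]$.

In a good realization, a potential of depth $j$ has total variation at most $(j+1)2^{-j}T$. There are $2^{j+1}$ such potentials. The terminal potential has variation at most $T$. Each potential enters $O(1)$ losses, so $V_1\lesssim d^2T$.

The potentials telescope along every trajectory. Under any policy, the values of the two successors of a branching state therefore differ by at most $2\varepsilon$. Hence $Q_{\rm trans}\le dT\varepsilon^2$.

Extend the algorithm arbitrarily to observations outside $[0,1]$. Let $\mathbb P_\vartheta$ be the law of its randomness and observations under the unrestricted Gaussian losses.

### D.2 Information about one sign

**Lemma D.1.** *If $\vartheta$ and $\vartheta'$ differ only at one leaf $u$, then*
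$$\mathrm{KL}(\mathbb P_\vartheta\|\mathbb P_{\vartheta'})\lesssim\frac{d^5\varepsilon^2T}{\sigma^2n}.$$

*Proof.* **Reduction to a fixed action sequence.** Condition on the learner's randomness and on $u_1,\dots,u_T$. For a fixed action sequence, the observations are jointly Gaussian, with a covariance that does not depend on the signs.

Given the earlier observations, the two conditional laws of episode $t$ have equal covariances. The difference of their means does not depend on the observed values. Their divergence is thus a function of the actions in the first $t$ episodes alone. An adaptive learner faces the same conditional laws.

By the chain rule, the adaptive divergence is the expectation of the fixed-sequence divergence, evaluated at the realized actions. By data processing, the latter is at most $\frac12\|\Delta\|_2^2$, for any shift $\Delta$ of the Gaussians that changes the observations exactly as flipping $\vartheta_u$ does.

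**Construction of the shift.** Split time into consecutive windows of $n$ episodes. Each Gaussian affects only one window, so fix a window. Call an episode a *hit* if it takes action $1$ at $(\uparrow,u)$, and a *miss* otherwise. Let $k$ be the number of hits.

For a miss $t'$ with leaf action $a_{t'}$, let $j_\uparrow(t')$ be the length of the common prefix of $u_{t'}$ and $u$. Let $j_\downarrow(t')$ be the length of the common prefix of $v(u_{t'},a_{t'})$ and $v(u,1)$. For $\star\in\{\uparrow,\downarrow\}$, define
$$R_\star=\max\Big\{1,\ \max_{t\text{ hit},\ t'\text{ miss}}\frac{2^{j_\star(t')}}{|t-t'|}\Big\}\le n.$$

There are two ways to add $2\varepsilon$ to the observed leaf loss of every hit. The first raises the potentials of the $\uparrow$-states on the hit's path by $2\varepsilon$. The second lowers the potentials of its $\downarrow$-states and of $s_H$ by $2\varepsilon$. In either case, the potentials on the path of a miss must not change. Subtracting $2\varepsilon$ is symmetric.

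Consider a state $x$ of depth $j$ on the hit's path, on the chosen side $\star$. Let $i$ be the largest integer with $2^i\le\max\{1,2^j/R_\star\}$. A miss that visits $x$ is at distance at least $2^i$ from every hit. So a dyadic interval of length $2^i$ that contains a hit contains no such miss. We shift the variables $G_{x,i,\cdot}$ of these intervals by an amount of absolute value $2\varepsilon2^{j-i}/\sigma\le4\varepsilon R_\star/\sigma$. For $s_H$, we shift $G_t$ at each hit.

Choose the cheaper side, and let $R=\min\{R_\uparrow,R_\downarrow\}$. The window contributes at most $16(d+2)kR^2\varepsilon^2/\sigma^2$ to $\|\Delta\|_2^2$. It remains to prove $\mathbb E[kR^2]\lesssim d^4$.

**Both sides are rarely expensive.** Let $\mathcal A_i$ be the set of words that agree with $u$ on the first $i$ bits. Let $\mathcal B_{i'}$ be the set of words whose last $i'$ bits either all agree or all disagree with those of $u$.

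A miss with $j_\uparrow\ge i$ has its leaf in $\mathcal A_i$. A miss with $j_\downarrow\ge i'$ has its leaf in $\mathcal B_{i'}$. A miss with both properties must have $i+i'\le d$. Otherwise an overlapping bit forces its action to be $1$, and then its leaf equals $u$, so it is a hit.

Suppose that $R\ge r>1$. Then there are hits $t_1,t_2$ and misses $t'_1,t'_2\notin\{t_1,t_2\}$ with
$$u_{t_1}=u_{t_2}=u,\qquad u_{t'_1}\in\mathcal A_i,\qquad u_{t'_2}\in\mathcal B_{i'},$$
where $i=\lceil\log_2(r|t_1-t'_1|)\rceil\le d$ and $i'=\lceil\log_2(r|t_2-t'_2|)\rceil\le d$. If $t'_1=t'_2$, then $i+i'\le d$ as well.

These conditions involve only the i.i.d. leaves. The last two constrain disjoint sets of bits, so they hold together with probability at most $2^{1-i-i'}$, independently of the first. Since $\sum_{t_1,t_2}\Pr(u_{t_1}=u_{t_2}=u)\le2$, a union bound gives
$$\Pr(R\ge r)\le2\cdot\frac2{r^2}\Big(2\sum_{m<n}\frac1m\Big)^2\le\frac{16d^2}{r^2}.$$
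As $R\le n$, this yields $\mathbb ER^2\lesssim d^3$.

Finally, $k$ is at most a $\mathrm{Bin}(n,1/n)$ variable, so $\Pr(k>3d)\le1/(3d+1)!\le n^{-3}$. Since $kR^2\le n^3$, we obtain $\mathbb E[kR^2]\le3d\,\mathbb ER^2+1\lesssim d^4$. Summing over the $T/n$ windows proves the lemma. ∎

### D.3 Proofs of Theorem 4.3 and Corollary 4.4

**Proof of Theorem 4.3.** Let $\varepsilon=c_1\sigma\sqrt{n/(d^5T)}$, with $c_1\le1$ small enough that the divergence in Lemma D.1 is at most $\frac12$. Then $Q_{\rm trans}\le dT\varepsilon^2\le S$.

The potentials cancel from the regret. Against the policy that is optimal for $\vartheta$, the realized regret is
$$\frac\varepsilon n\sum_{t,u}\pi_t\big(\text{the worse action}\mid(\uparrow,u)\big)\in[0,\varepsilon T].$$
By Pinsker's inequality, neighboring sign vectors induce laws at total variation distance at most $\frac12$. For uniform $\vartheta$, each probability in the sum therefore has expectation at least $\frac14$. So the expected regret is at least $\varepsilon T/4$.

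Realizations that are not good contribute at most $\varepsilon T/8$. Hence some good realization has expected regret at least $\varepsilon T/8$, which is the claimed bound. ∎

**Proof of Corollary 4.4.** The upper bound is Theorem 4.1.

For the lower bound, take the largest $d$ with $6\cdot2^d\le S/2$. Append a chain of zero-loss states to reach horizon $H$, and make the remaining states unreachable with zero loss. Give every extra action the transitions of action $0$ and constant loss $1$. These actions cannot help, because the learner could play action $0$ and discard its feedback.

Use the losses of Theorem 4.3 for $T'=\Theta(V/d^2)$ episodes, and then set the losses of the two original actions to zero. With a small enough constant in $T'$, we have $V_1\le V$. The regret is $\tilde\Omega(\sqrt{SV})$. ∎
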